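\documentclass[11pt]{article}
\usepackage[hmargin=2cm,vmargin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{THM}{Theorem}[section]
\newtheorem{PROP}[THM]{Proposition}
\newtheorem{LEM}[THM]{Lemma}
\newtheorem{COR}[THM]{Corollary}
\theoremstyle{definition}
\newtheorem{DEF}[THM]{Definition}
\newtheorem{REM}[THM]{Remark}
\newtheorem{EX}[THM]{Example}
\newtheorem*{assA}{Assumption A}
\newtheorem*{assH}{Assumption H}
\newtheorem*{assS}{Assumption S}
\newtheorem*{assP}{Assumption P}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cl}[1]{\langle #1\rangle}
\newcommand{\gf}{g^{\rightarrow}}
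\newcommand{\gb}{g^{\leftarrow}}
\newcommand{\ul}{\underline{u}}
\newcommand{\uu}{\overline{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\par\medskip\noindent\underline{Step #1}: #2\par\smallskip\noindent}
\renewcommand{\qedsymbol}{$\blacksquare$}

\title{On uniqueness for a switching control problem with Borel costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
This work deals with the HJB system of a finite horizon switching problem whose costs are merely Borel functions of time and state, bounded away from zero and of polynomial growth. The underlying diffusion is uncontrolled and may be degenerate. The system is understood in the weak viscosity sense, each cost being replaced by its semicontinuous envelopes. For Lipschitz coefficients, we give a necessary and sufficient condition on the costs for the solution to be unique for all payoffs. For smooth coefficients, we give a necessary and sufficient condition for uniqueness almost everywhere. It is a min-plus identity involving the costs seen by the diffusion and those seen by its time reversal. If in addition the costs are piecewise continuous, it becomes an explicit matrix inequality on the part of the interfaces that the diffusion crosses in one direction only. In that case the optimal payoff is almost everywhere the smallest solution, whereas, for interfaces fixed in space, the vanishing viscosity method converges almost everywhere to the largest one. With three modes the two can differ.
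\end{abstract}

\section{Introduction}

In an optimal switching problem a controller runs a system in one of finitely many modes, collects a payoff which depends on the mode and on a diffusion $X$, and pays $g_{ij}(t,X_t)$ to pass from mode $i$ to mode $j$. The optimal payoff is expected to be the only solution of a Hamilton--Jacobi--Bellman (HJB) system with interconnected obstacles. Uniqueness is what allows one to compute the optimal payoff by solving or approximating that system.

For continuous costs the theory is well developed. Djehiche, Hamad\`ene and Popier \cite{DHP}, Hu and Tang \cite{HT} and Hamad\`ene and Zhang \cite{HZ} treat the problem by Snell envelopes and reflected backward stochastic differential equations (RBSDEs). Uniqueness of the viscosity solution is proved, in increasing generality, in \cite{EH,HM,HMN}. Hamad\`ene, Jasso-Fuentes and Osorio-Agudelo \cite{HJO} allow costs which are c\`adl\`ag in time and continuous in the state. They show that the optimal payoff is a viscosity solution in a weak sense, and do not address uniqueness. Costs which jump when a price or a cumulated quantity crosses a threshold are outside their framework.

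Discontinuous obstacles have been studied mostly for optimal stopping. In the deterministic case Barles and Perthame \cite{BP} identify the smallest and the largest solution and give a sufficient condition for a form of uniqueness. For stochastic problems see Bassan and Ceci \cite{BC}, Palczewski and Stettner \cite{PS} and Dumitrescu, Quenez and Sulem \cite{DQS}. Klimsiak \cite{Kl} treats irregular barriers for operators associated with semi-Dirichlet forms, with a different notion of solution. We are not aware of a necessary and sufficient condition for uniqueness of weak viscosity solutions with Borel costs. The purpose of this paper is to give one.

Throughout, the costs are Borel, bounded away from zero and of polynomial growth, and $X$ is not affected by the control. The generators may depend on the unknown as in \cite{HM,HJO}. Write $g_*$ and $g^*$ for the semicontinuous envelopes of the matrix $g$, $\cl{A}$ for the matrix of shortest path lengths of $A$, and $\otimes$ for the min-plus product. Let $\gf(t,x)$ be the lower limit of $g^*$ along the diffusion as it leaves $(t,x)$. Our results are the following.

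\begin{itemize}[leftmargin=*]
\item For Lipschitz coefficients, the weak solution is unique for all payoffs if and only if $\cl{\gf}=\cl{g_*}$ everywhere (Theorem \ref{thm:every}).
\item For smooth coefficients, let $\gb$ be the analogue of $\gf$ for the diffusion run backwards. The weak solution is unique almost everywhere for all payoffs if and only if
\[
\cl{\gb}\otimes\cl{\gf}=\cl{g_*}\quad\text{outside a polar set}.
\]
This is the main result (Theorem \ref{thm:main}). With two modes it holds, however degenerate $X$ may be, under a Lebesgue density condition on the sublevel sets of the costs (Theorem \ref{thm:dens}).
\item For smooth coefficients and piecewise continuous costs, only the part of the interfaces where the noise is tangent and the drift is transversal matters. Almost everywhere on it, the upstream and downstream costs must satisfy $\cl{g^-}\otimes\cl{g^+}\le\cl{g^+}\otimes\cl{g^-}$ (Theorem \ref{thm:piece}). In the time homogeneous case this is automatic under the strong H\"ormander condition, but not under the weak one (Corollary \ref{cor:hor}).
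\item In the same setting the optimal payoff is almost everywhere the smallest weak solution. If the interfaces are fixed in space, adding a small nondegenerate noise and letting it vanish gives almost everywhere the \emph{largest} one (Theorem \ref{thm:visc}). So this regularization is reliable for all payoffs exactly when the inequality above holds.
\end{itemize}

Several classical ideas are used. The main criterion is modelled on Keldysh's stability criterion for the Dirichlet problem \cite{Ke}, and $\gf$, $\gb$ are lower limits in the fine and cofine topologies \cite{BG}. The classification of interface points is that of Fichera for boundary points (see \cite{SV}). Min-plus products of distance matrices are studied by Brouwer, Draisma and Frenk \cite{BDF}. Selection of the largest solution by vanishing viscosity is known for first order equations with a discontinuous Hamiltonian \cite{BBCI}.

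The paper is arranged as follows. Section \ref{sec2} describes the model and constructs the extremal solutions. Section \ref{sec3} proves a verification result by means of RBSDEs. Section \ref{sec4} contains the uniqueness criteria, and Section \ref{sec5} is devoted to piecewise continuous costs.

\subsection{Notation and terminology}

Let $B$ be a $d$-dimensional Brownian motion on $(\Omega,\F,\Pb)$ and $(\F_s)_{s\le T}$ its completed filtration. All martingales of this filtration are continuous. We use the following notation.
\begin{itemize}[leftmargin=*]
\item $\mathcal I=\{1,\dots,q\}$, $q\ge2$, is the set of modes. Inequalities, minima, limits and envelopes of vectors and matrices are taken entrywise.
\item $Q=[0,T]\times\R^r$, $Q^\circ=(0,T)\times\R^r$, and $p=(t,x)$ is a generic point of $Q$.
\item $v^*(p)$ and $v_*(p)$ are the upper and lower limits of $v(t',x')$ as $(t',x')\to p$ with $t'<T$, the value $(t',x')=p$ being allowed.
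\item $\mathcal H^2$ is the space of progressively measurable processes which are square integrable for $ds\otimes d\Pb$.
\item A \emph{cost matrix} is a $q\times q$ matrix $A$ with zero diagonal and positive off-diagonal entries. We set
\[
(A\otimes A')_{ij}=\min_k\,(A_{ik}+A'_{kj}),\qquad \cl{A}_{ij}=\min_{i=i_0,i_1,\dots,i_N=j}\ \sum_{l=1}^N A_{i_{l-1}i_l},
\]
and $\D(A)=\{y\in\R^q: y^i\ge y^j-A_{ij}\text{ for all }i,j\}$. Chains with $N\le q-1$ suffice in $\cl A$. Note that $\cl A\otimes\cl A=\cl A$ and $\D(A)=\D(\cl A)$.
\item ``The section theorem'' means the optional section theorem \cite[IV.84]{DM}.
\end{itemize}

\section{Model definition and preliminary results}\label{sec2}

For $p=(t,x)$ let $X^p$ be the solution of
\[
dX_s=b(s,X_s)\,ds+\sigma(s,X_s)\,dB_s\quad(t\le s\le T),\qquad X_s=x\quad(s\le t).
\]
Put $\X^p_s=(s,X^p_s)$; the superscript is often omitted. The generator of $\X$ is
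$\G=\partial_t+\frac12\mathrm{Tr}(\sigma\sigma^{\mathtt T}D^2_{xx})+b\cdot D_x$. The next assumption is always in force.

\begin{assA}
The functions $b$ and $\sigma$ are continuous, and Lipschitz in $x$ uniformly in $t$. The costs $g_{ij}:Q\to\R$ are Borel, $g_{ii}=0$, and $\gamma\le g_{ij}(t,x)\le C(1+|x|^m)$ for $i\ne j$, where $\gamma,C,m>0$.
\end{assA}

By a \emph{payoff} we mean a pair $(f,h)$ as follows.

\begin{assH}
Each $f_i:Q\times\R^q\times\R^d\to\R$ is continuous in $p$ uniformly in $(y,z)$, Lipschitz in $(y,z)$ uniformly in $p$, and non-decreasing in $y^k$ for $k\ne i$. The function $h:\R^r\to\R^q$ is continuous and $h(x)\in\D(g_*(T,x))$ for all $x$. Both $f(\cdot,0,0)$ and $h$ have polynomial growth.
\end{assH}

The HJB system is: for $i\in\mathcal I$,
\begin{equation}\label{hjb}
\min\Big\{v^i-\max_{k\ne i}(v^k-g_{ik});\ -\G v^i-f_i(p,v,\sigma^{\mathtt T}D_xv^i)\Big\}=0,\qquad v^i(T,\cdot)=h_i .
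\end{equation}

A payoff is \emph{linear} if $f_i=\psi_i(p)$. This is the case of the switching problem proper. A strategy from $(p,i)$ consists of stopping times $t=\tau_0\le\tau_1\le\cdots\le T$, a.s. equal to $T$ from some index on, and of $\F_{\tau_l}$-measurable modes $\xi_l$ with $\xi_0=i$. Its mode process is $\alpha_s=\xi_l$ for $\tau_l<s\le\tau_{l+1}$. The optimal payoff is
\[
V^i[g](p)=\sup\ \E\Big[h_{\alpha_T}(X_T)+\int_t^T\psi_{\alpha_s}(\X_s)\,ds-\sum_{l\ge1}g_{\xi_{l-1}\xi_l}(\X_{\tau_l})\one_{\{\tau_l<T\}}\Big],
\]
the supremum being over all such strategies. We write $V=V[g]$.

\begin{DEF}\label{def}
Let $v:Q\to\R^q$ have polynomial growth.
\begin{enumerate}[(1)]
\item $v$ is a \emph{weak subsolution} if $v^*(T,\cdot)\le h$ and the following holds. Whenever $\phi\in C^{1,2}$ and $v^{i*}-\phi$ has a local maximum at a point with $t<T$, the left-hand side of \eqref{hjb} is $\le0$ there, when it is computed with $v^*$, $g_*$ and the derivatives of $\phi$.
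\item $v$ is a \emph{weak supersolution} if the reverse inequalities hold with $v_*$, $g^*$ and local minima.
\item $v$ is a \emph{weak solution} if it is both.
\end{enumerate}
\end{DEF}

\begin{REM}
In \cite[Definition 4.3]{HJO} the obstacles are $\max_k(v^{k*}-g_{ik})^*$ and $(\max_k(v^k_*-g_{ik}))_*$. The first is at most $\max_k(v^{k*}-(g_*)_{ik})$ and the second is at least $\max_k(v^k_*-g^*_{ik})$. The relaxed terminal condition used there for subsolutions implies $v^*(T,\cdot)\le h$ under Assumption H. Indeed, if $\max_i(v^{i*}-h_i)>0$ at some $(T,x)$, each maximizer $i$ produces another maximizer $k$ with $v^{k*}\ge v^{i*}+\gamma$, which is impossible. Hence our sufficient conditions for uniqueness also apply to solutions of polynomial growth in the sense of \cite{HJO}. The necessity statements refer to Definition \ref{def}.
\end{REM}

\begin{EX}\label{ex}
Let $T=r=1$, $b=1$, $\sigma=0$, $\psi=(0,0,3)$, $h=0$, and
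\[
g=A^-:=\begin{pmatrix}0&3&3\\3&0&1\\3&1&0\end{pmatrix}\text{ for }x<0,\qquad
g=A^+:=\begin{pmatrix}0&1&3\\1&0&3\\3&3&0\end{pmatrix}\text{ for }x\ge0 .
\]
For every $\theta\in[0,1]$ the functions
\[
v^1=\theta\,(1-3t+3x)^+\one_{\{x<0\}},\qquad v^2=(2-3t)^+\one_{\{x<0\}},\qquad v^3=3(1-t)
\]
form a weak solution, in either sense. Indeed, $v^1_*$ and $v^2_*$ do not increase along $\X$, and the obstacle constraints hold. The subsolution inequality for $v^2$ holds on $\{x\le0,\ t\le\frac23\}$ because $v^{2*}=v^3-1$ there. That for $v^1$ holds on $\{x=0,\ t\le\frac13\}$ because $v^{1*}\le v^{2*}-1$ there. Elsewhere the transport equations are satisfied. The optimal payoff corresponds to $\theta=0$: the cheap route $1\to2\to3$ cannot be used, since its second step closes when its first step opens.
\end{EX}

We recall what we need from the continuous theory.

\begin{THM}[{\cite[Sections 3--5]{HM}}]\label{thm:hm}
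Suppose that $g$ is continuous and let $(f,h)$ be a payoff. Then $v^*\le w_*$ for every weak subsolution $v$ and weak supersolution $w$, and there is a continuous weak solution $u$. For each $p$, the process $Y_s=u(\X^p_s)$ takes values in $\D(g(\X_s))$ and satisfies
\begin{equation}\label{bsde}
Y^i_s=h_i(X_T)+\int_s^Tf_i(\X_\lambda,Y_\lambda,Z^i_\lambda)\,d\lambda+K^i_T-K^i_s-\int_s^TZ^i_\lambda\,dB_\lambda,\qquad t\le s\le T,
\end{equation}
where $Z^i\in\mathcal H^2$, and $K^i$ is continuous, non-decreasing, and increases only when $Y^i=\max_{k\ne i}(Y^k-g_{ik}(\X))$. For a linear payoff, $u=V$.
\end{THM}

The next result adapts the construction of \cite{BP}.

\begin{PROP}\label{prop:ext}
For every payoff there are weak solutions $\ul\le\uu$, respectively lower and upper semicontinuous, such that $v^*\le\uu$ for every weak subsolution $v$ and $\ul\le w_*$ for every weak supersolution $w$. For a linear payoff,
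\begin{equation}\label{sand}
\ul\le V[g^*]\le V\le V[g_*]\le\uu .
\end{equation}
\end{PROP}

\begin{proof}
Choose continuous costs $g^n\downarrow g^*$ and $g_n\uparrow g_*$ satisfying Assumption A. Put $h^n_i=\max_j(h_j-\cl{g_n}_{ij}(T,\cdot))$. Then $h^n\in\D(g_n(T,\cdot))$ and $h^n\downarrow h$. Let $\ul_n$ and $\uu_n$ be the solutions for $(g^n,f,h)$ and $(g_n,f,h^n)$.

A subsolution remains one when the costs decrease, and a supersolution remains one when they increase. By Theorem \ref{thm:hm},
\[
\ul_n\le\ul_{n+1}\le\uu_{n+1}\le\uu_n,\qquad v^*\le\uu_n,\qquad \ul_n\le w_* .
\]
Let $\ul$ and $\uu$ be the monotone limits. Being squeezed between $\ul_n$ and $\uu_n$, they are continuous at $t=T$ with value $h$. The half-relaxed limits of $(\ul_n)$ are $\ul$ and $\ul^*$, those of $(\uu_n)$ are $\uu_*$ and $\uu$, and those of $(g^n)$ and $(g_n)$ lie between $g_*$ and $g^*$. The $i$-th equation is non-increasing in $v^k$ for $k\ne i$. So the usual stability argument \cite[Section 6]{CIL} shows that $\ul$ and $\uu$ are weak solutions. Finally, \eqref{sand} follows from the monotonicity of $V$ in $g$ and $h$.
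\end{proof}

Uniqueness, everywhere or almost everywhere, therefore amounts to the equality $\ul=\uu$ in the same sense. To detect its failure we use very simple payoffs. Define the cheapest cost of going from $i$ to $j$ along the path during $[a,a']$ by
\[
\mathsf c_{ij}(a,a')=\inf\Big\{\sum_{l=1}^Ng^*_{i_{l-1}i_l}(\X_{s_l}):\ i_0=i,\ i_N=j,\ a\le s_1\le\dots\le s_N\le a'\Big\}.
\]

\begin{LEM}\label{lem:test}
Let $i\ne j$, $0<c<c'$ and $0\le\beta<\beta'<T$. Consider the \emph{test payoff} $h=0$, $\psi_k=0$ for $k\ne j$, and $\psi_j=\psi_j(t)\ge0$ continuous, supported in $[\beta,\beta']$ and of integral $c'$. If $\ul^i(p)=\uu^i(p)$ at a point with $t\le\beta$, then
\begin{equation}\label{test}
(c'-c)\,\Pb\big[\cl{g_*}_{ij}(\X^p_s)\le c\text{ for some }s\in[t,\beta]\big]\le c'\,\Pb\big[\mathsf c_{ij}(t,\beta')<c'\big].
\end{equation}
\end{LEM}

\begin{proof}
With the costs $g_*$, wait until $\X$ enters the closed set $\{\cl{g_*}_{ij}\le c\}$. If this happens by time $\beta$, go at once to $j$ along a shortest chain and stay there. Thus $V^i[g_*](p)$ is at least the left-hand side. With the costs $g^*$, the reward of any strategy is at most $c'$, and it is positive only if $\mathsf c_{ij}(t,\beta')<c'$. Thus $V^i[g^*](p)$ is at most the right-hand side. Now use \eqref{sand}.
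\end{proof}

\begin{LEM}\label{lem:alg}
For cost matrices $A$ and $A'$,
\[
\cl{A\wedge A'}\le\cl A\otimes\cl{A'}\le\cl A\wedge\cl{A'} .
\]
The first inequality is an equality if and only if $\cl A\otimes\cl{A'}\le\cl{A'}\otimes\cl A$. This is the case if $A\ge A'$, and also if $q=2$.
\end{LEM}

\begin{proof}
The two inequalities are clear, and their extreme terms agree if $A\ge A'$ or $q=2$. Let $P=\cl A\otimes\cl{A'}$. If $P=\cl{A\wedge A'}$, then $P\le\cl{A'}\otimes\cl A$ by symmetry. Conversely, the latter inequality gives $P\otimes P\ge\cl A\otimes P\otimes\cl{A'}=P$. So $P$ satisfies the triangle inequality, and $P\le A\wedge A'$ yields $P\le\cl{A\wedge A'}$.
\end{proof}

\section{Reflected backward systems and a verification result}\label{sec3}

The process $g^*(\X_s)$ need not have one-sided limits. We work with the cost matrices
\[
\ell^-_s=\liminf_{\lambda\uparrow s}g^*(\X_\lambda),\qquad \ell^+_s=\liminf_{\lambda\downarrow s}g^*(\X_\lambda)\qquad(\lambda\ne s).
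\]
By semicontinuity, $g_*(\X_s)\le\ell^\pm_s\le g^*(\X_s)$. A switch made shortly before $s$ costs at least $\ell^-_s-o(1)$, and a switch made at $s$ or shortly after costs at least $\ell^+_s-o(1)$. Only chains of at most $q-1$ switches matter. Hence
\begin{equation}\label{short}
\lim_{a'\downarrow s}\mathsf c_{ij}(s,a')\ge\cl{\ell^+_s}_{ij},\qquad
\lim_{a\uparrow s,\,a'\downarrow s}\mathsf c_{ij}(a,a')\ge\big(\cl{\ell^-_s}\otimes\cl{\ell^+_s}\big)_{ij}.
\end{equation}
By Blumenthal's zero-one law, for $t<T$ the matrix
\[
\gf(p):=\liminf_{s\downarrow t}g^*(\X^p_s)
\]
is a.s. constant. It is a Borel function of $p$, since it equals its expectation and rational times suffice in the lower limit.

\begin{DEF}
Fix a payoff. A Borel function $w:Q\to\R^q$ of polynomial growth is a \emph{majorant} if, for every $p$, $w(p)\in\D(g^*(p))$ and the process $Y_s=w(\X^p_s)$ is c\`adl\`ag and satisfies \eqref{bsde} for some $Z^i\in\mathcal H^2$ and some non-decreasing $K^i$.
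\end{DEF}

\begin{LEM}\label{lem:maj}
The function $\ul$ is a majorant. Every majorant $w$ satisfies $w(p)\in\D(\gf(p))$ for $t<T$. Moreover, a.s., for all $s\in(t,T)$ and all $i,j$,
\begin{equation}\label{jumpl}
Y^i_{s-}\ge Y^j_s-\big(\cl{\ell^-_s}\otimes\cl{\ell^+_s}\big)_{ij}.
\end{equation}
\end{LEM}

\begin{proof}
The functions $\ul_n$ and $\uu_n$ lie between $\ul_1$ and $\uu_1$. By the standard estimate for \eqref{bsde}, the corresponding processes $Z$ are bounded in $\mathcal H^2$ uniformly in $n$. Peng's monotonic limit theorem \cite[Theorem 2.1]{Pe} then shows that the increasing limit $\ul(\X)$ of $\ul_n(\X)$ is c\`adl\`ag and satisfies \eqref{bsde} with a non-decreasing $K$. Also $\ul_n\in\D(g^n)$ gives $\ul\in\D(g^*)$.

For any majorant, $Y_\lambda\in\D(g^*(\X_\lambda))$ for all $\lambda$. Taking one-sided limits, $Y_s\in\D(\ell^+_s)$ and $Y_{s-}\in\D(\ell^-_s)$. For $s=t$ the first relation reads $w(p)\in\D(\gf(p))$. Since $Y_{s-}\ge Y_s$, for every $k$ we get
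\[
Y^i_{s-}\ge Y^k_{s-}-\cl{\ell^-_s}_{ik}\ge Y^k_s-\cl{\ell^-_s}_{ik}\ge Y^j_s-\cl{\ell^-_s}_{ik}-\cl{\ell^+_s}_{kj}.\qedhere
\]
\end{proof}

We now show that one inequality on the jumps of a majorant is enough to control the largest solution. The proof uses the martingale part of the majorant as a pathwise penalty, as in the dual approach to optimal stopping \cite{Ro}.

\begin{PROP}\label{prop:ver}
Let $w$ be a majorant, $p=(t,x)$ with $t<T$, $Y=w(\X^p)$ and $Y_{t-}:=Y_t$. Suppose that, a.s.,
\begin{equation}\label{star}
Y^i_{s-}\ge Y^j_s-\cl{g_*}_{ij}(\X_s)\qquad\text{for all }s\in[t,T)\text{ and }i,j\in\mathcal I .
\end{equation}
Then
\begin{equation}\label{gron}
\max_i\,(\uu^i-w^i)(p)\le C\Big(\E\int_t^T|\uu-w|^2(\X^p_s)\,ds\Big)^{1/2},
\end{equation}
where $C$ depends only on $T$, $q$ and the Lipschitz constant of $f$, and $C=0$ for a linear payoff. If the payoff is linear and \eqref{star} holds only with $g$ in place of $g_*$, then $V(p)\le w(p)$.
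\end{PROP}

\begin{proof}
Fix $i$. Inequality \eqref{star} also holds at $s=T$, because $Y_{T-}\ge Y_T=h(X_T)\in\D(g_*(\X_T))$.

\step{1}{A pathwise inequality.}
Put $M^k_s=\int_t^sZ^k_\lambda\,dB_\lambda-\int_t^sf_k(\X_\lambda,Y_\lambda,Z^k_\lambda)\,d\lambda$. It is continuous and $Y^k-M^k$ is non-increasing. Fix $\omega$. A \emph{schedule} $a$ of length $N$ consists of times $t=s_0\le s_1\le\dots\le s_{N+1}=T$ and modes $i=i_0,\dots,i_N$. With $g_n$ and $h^n$ as in Proposition \ref{prop:ext}, let
\[
\Phi_n(a)=h^n_{i_N}(X_T)-\sum_{l=0}^N\big(M^{i_l}_{s_{l+1}}-M^{i_l}_{s_l}\big)-\sum_{l=1}^N(g_n)_{i_{l-1}i_l}(\X_{s_l})-Y^i_t .
\]
Then $\Phi_n\downarrow\Phi$, where $\Phi$ is the same expression with $h$ and $g_*$.

We claim that $\Phi\le0$. Group the switches made at the same time. A group at time $s$ leading from $k$ to $k'$ costs at least $\cl{g_*}_{kk'}(\X_s)\ge Y^{k'}_s-Y^k_{s-}$. On an interval $(s,s')$ spent in mode $k$ we have $M^k_{s'}-M^k_s\ge Y^k_{s'-}-Y^k_s$. The sum of these inequalities, with possibly empty groups at $t$ and $T$, telescopes to the claim.

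For fixed $N$ the schedules of length at most $N$ form a compact set, on which the continuous functions $\Phi_n^+$ decrease to $0$. By Dini's theorem they converge uniformly.

\step{2}{Optimal strategies for $g_n$.}
Let $(Y^n,Z^n,K^n)$, with $Y^n=\uu_n(\X)$, be given by Theorem \ref{thm:hm}. Start in mode $i$. Each time the current component of $Y^n$ meets its obstacle before $T$, switch to a mode which attains the maximum in that obstacle. As $Y^n$ is continuous and the costs are at least $\gamma$, the number $N_n$ of switches is finite. Let $a^n$ be this random schedule, $\alpha$ its mode process and $\mathtt C_n$ its total cost for $g_n$. The current component of $K^n$ does not increase between switches, so
\begin{equation}\label{opt}
\uu^i_n(p)=h^n_{\alpha_T}(X_T)+\int_t^Tf_{\alpha_s}(\X_s,Y^n_s,Z^{n,\alpha_s}_s)\,ds-\int_t^TZ^{n,\alpha_s}_s\,dB_s-\mathtt C_n .
\end{equation}
Hence $\gamma N_n\le\mathtt C_n$ is bounded in $L^2$. By Step 1, $R_n:=\Phi_n(a^n)^+\to0$ in probability. The first sum in $\Phi_n(a^n)$ equals $\sum_k\int_t^T\one_{\{\alpha_s=k\}}dM^k_s$, so $R_n$ is bounded in $L^2$. Therefore $R_n\to0$ in $L^{3/2}$.

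\step{3}{Conclusion.}
Write $\delta Z_s=Z^{n,\alpha_s}_s-Z^{\alpha_s}_s$. By \eqref{opt} and the definition of $\Phi_n$,
\[
\uu^i_n(p)-w^i(p)=\Phi_n(a^n)+\int_t^T\big[f_{\alpha_s}(\X_s,Y^n_s,Z^{n,\alpha_s}_s)-f_{\alpha_s}(\X_s,Y_s,Z^{\alpha_s}_s)\big]ds-\int_t^T\delta Z_s\,dB_s .
\]
The bracket is at most $C|Y^n_s-Y_s|+\nu_s\cdot\delta Z_s$ for a progressive process $\nu$ with $|\nu|\le C$, and it vanishes for a linear payoff. Let $\mathcal E$ be the Girsanov density associated with $\nu$; its moments are bounded by constants. Taking expectations under $\mathcal E\cdot\Pb$ gives
\[
\uu^i_n(p)-w^i(p)\le\|\mathcal E\|_{3}\,\|R_n\|_{3/2}+C\|\mathcal E\|_2\,\Big\|\int_t^T|Y^n_s-Y_s|\,ds\Big\|_2 .
\]
Letting $n\to\infty$ proves \eqref{gron}. For the last assertion, apply the telescoping argument of Step 1 with $g$. It bounds the reward of any strategy by $Y^i_t+\int_t^TZ^{\alpha_s}_s\,dB_s$, whose expectation is $w^i(p)$.
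\end{proof}

\section{The uniqueness criteria}\label{sec4}

We begin with uniqueness at every point, which needs no further assumption.

\begin{THM}\label{thm:every}
Under Assumption A the following are equivalent:
\begin{enumerate}[(a)]
\item for every payoff, any two weak solutions of \eqref{hjb} coincide on $[0,T)\times\R^r$;
\item $\cl{\gf}=\cl{g_*}$ on $[0,T)\times\R^r$.
\end{enumerate}
In this case the solution is continuous, and $v^*\le w_*$ for every weak subsolution $v$ and weak supersolution $w$.
\end{THM}

\begin{proof}
Assume (b). By Lemma \ref{lem:maj}, $\ul\in\D(\gf)=\D(g_*)$ at every point with $t<T$. Since $Y_{s-}\ge Y_s$, condition \eqref{star} holds for $w=\ul$ and all $p$. So $\Delta=|\uu-\ul|^2$ satisfies
\begin{equation}\label{delta}
\Delta(p)\le C\,\E\int_t^T\Delta(\X^p_s)\,ds .
\end{equation}
By the Markov property, the bounded function $e(s)=\E\Delta(\X^p_s)$ satisfies $e(s)\le C\int_s^Te$. Gronwall's lemma gives $\Delta=0$. Proposition \ref{prop:ext} now yields (a) and the last assertion.

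If (b) fails, there are $p$, $i$, $j$ and numbers with $\cl{g_*}_{ij}(p)<c<c'<\cl{\gf}_{ij}(p)$. Take $\beta=t$ in Lemma \ref{lem:test}. The left-hand side of \eqref{test} is $c'-c$. By \eqref{short}, the right-hand side tends to $0$ as $\beta'\downarrow t$. So $\ul(p)\ne\uu(p)$ for some test payoff.
\end{proof}

Condition (b) forces the optimal payoff to be continuous. When the optimal payoff jumps, the natural question is whether solutions agree almost everywhere. To answer it we need to reverse time.

\begin{assS}
The functions $b$ and $\sigma$ are $C^\infty$ on $Q$, and their $x$-derivatives of every order $\ge1$ are bounded.
\end{assS}

Let $\sigma_k$ be the columns of $\sigma$ and $W_k=\sigma_k\cdot D_x$. We use two facts, valid under Assumption S (Kunita \cite[Chapter 4]{Ku}).
\begin{enumerate}[(F1)]
\item Almost surely, the maps $\varphi_{t,s}:x\mapsto X^{t,x}_s$, $t\le s$, form a flow of diffeomorphisms of $\R^r$. In particular they and their inverses preserve Lebesgue null sets.
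\item For $p=(t,x)$, the process $\widehat\X^p_s=(s,\varphi_{s,t}^{-1}(x))$, read as $s$ decreases from $t$ to $0$, solves an It\^o equation driven by the reversed Brownian motion. It is strong Markov with generator $\widehat\G=-\G+\sum_kW_k^2$.
\end{enumerate}
As before, for $p\in Q^\circ$ we can define the deterministic Borel matrices
\[
\gb(p):=\liminf_{s\uparrow t}g^*(\widehat\X^p_s),\qquad G(p):=\cl{\gb(p)}\otimes\cl{\gf(p)}\ \ge\ \cl{g_*(p)} .
\]
We say that a property holds \emph{for typical $p$} if for every $t\in[0,T)$ it holds at $p=(t,x)$ for Lebesgue-a.e. $x$. A Borel set $E\subset Q^\circ$ is \emph{polar} if, for typical $p$, a.s. $\X^p_s\notin E$ for all $s\in(t,T)$.

The identity $\ell^-_\tau=\gb(\X_\tau)$ is false for general stopping times: a Brownian motion first reaches a level from one side only. The next lemma shows that the product $G$ is nevertheless correct.

\begin{LEM}\label{lem:path}
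Under Assumption S, for typical $p$ and every stopping time $\tau$, a.s. on $\{t<\tau<T\}$,
\begin{equation}\label{path}
\cl{\ell^-_\tau}\otimes\cl{\ell^+_\tau}=G(\X_\tau),\qquad \ell^-_\tau\wedge\ell^+_\tau=(\gb\wedge\gf)(\X_\tau).
\end{equation}
Consequently, if $w$ is a majorant and $Y=w(\X^p)$, then for typical $p$, a.s.,
\begin{equation}\label{jumpG}
Y^i_{s-}\ge Y^j_s-G_{ij}(\X_s)\qquad\text{for all }s\in(t,T)\text{ and }i,j\in\mathcal I .
\end{equation}
\end{LEM}

\begin{proof}
Fix $t$, and let $\beta\in(t,T)$. On $[t,\beta]$, the forward path from $(t,x)$ is the backward path from $(\beta,\varphi_{t,\beta}(x))$. By (F1) and Fubini's theorem, a path property which holds a.s. for the backward path from every $(\beta,y)$ holds a.s. for the forward path from $(t,x)$, for a.e. $x$. We apply this to two properties, for all rational $a<\beta$ in $(t,T)$, all rational $c$ and all $i,j$. Let $O$ be the open set $\{g^*_{ij}<c\}$.

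First, a path which visits $\{\gb_{ij}<c\}$ during $(a,\beta)$ also visits $O$ during $(a,\beta)$. Indeed, by the section theorem, up to an event of arbitrarily small probability such a visit can be realized at a stopping time of the backward process. By the strong Markov property, that process then enters $O$ immediately. Since $g^*(\X_s)\ge\ell^\pm_s$, it follows that
\begin{equation}\label{R1}
\gb(\X_s)\ge\ell^-_s\wedge\ell^+_s\qquad\text{for all }s\in(t,T).
\end{equation}

Secondly, $\varsigma=\sup\{s<\beta:\X_s\in O\}$ is a stopping time of the backward process. So $\ell^-_\varsigma=\gb(\X_\varsigma)$, in all entries, whenever $\varsigma>t$. Now if $(\ell^-_s)_{ij}<c<(\ell^+_s)_{ij}$, then $s=\varsigma$ for every $\beta$ slightly larger than $s$. Hence
\begin{equation}\label{R2}
\text{for all }s\in(t,T),\quad\text{either}\quad\ell^-_s\ge\ell^+_s\quad\text{or}\quad\ell^-_s=\gb(\X_s).
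\end{equation}

Let $\tau$ be a stopping time. The forward strong Markov property gives $\ell^+_\tau=\gf(\X_\tau)$. In the second case of \eqref{R2}, \eqref{path} follows at once. In the first case, \eqref{R1} gives $\gb(\X_\tau)\ge\ell^+_\tau$. Then both minima in \eqref{path} equal $\ell^+_\tau$, and both products equal $\cl{\ell^+_\tau}$ by Lemma \ref{lem:alg}.

By \eqref{jumpl} and \eqref{path}, inequality \eqref{jumpG} holds at every stopping time. Its two sides are optional processes, so it holds at all times by the section theorem.
\end{proof}

We can now state the main result.

\begin{THM}\label{thm:main}
Under Assumptions A and S the following are equivalent:
\begin{enumerate}[(a)]
\item for every payoff, any two weak solutions of \eqref{hjb} coincide Lebesgue-a.e. on $Q$;
\item the same holds for the linear payoffs with $h=0$ and $\psi$ depending on $t$ only;
\item $\cl{\gb}\otimes\cl{\gf}=\cl{g_*}$ on $Q^\circ$ outside a polar set.
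\end{enumerate}
In this case $v^*\le w_*$ a.e. for every weak subsolution $v$ and weak supersolution $w$. For a linear payoff, every weak solution equals $V$ a.e.
\end{THM}

\begin{proof}
Clearly (a) implies (b), and the last assertions follow from (a) and Proposition \ref{prop:ext}.

\step{1}{(c) implies (a).}
Take $w=\ul$. By \eqref{jumpG} and (c), for typical $p$ the inequality in \eqref{star} holds for all $s\in(t,T)$. It remains to obtain it at $s=t$. Since $Y_{s-}=Y_s$ for all but countably many $s$, we have $\ul\in\D(g_*)$ at the point $\X^{0,x}_s$ for a.e. $(s,x,\omega)$. By (F1), $\ul\in\D(g_*)$ a.e. on $Q$.

Proposition \ref{prop:ver} therefore gives \eqref{delta} outside a Borel null subset of $Q$. By (F1) again, for typical $p$ and a.e. $s$, the point $\X^p_s$ a.s. avoids this set. So $e(s)=\E\Delta(\X^p_s)$ satisfies $e(s)\le C\int_s^Te$ for a.e. $s$, and $e=0$ a.e. Returning to \eqref{delta}, we get $\uu=\ul$ a.e.

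\step{2}{(b) implies (c).}
Suppose that (b) holds and (c) fails. Then for some $i\ne j$ and some rationals $c<c'$, the set
\[
E=\{\cl{g_*}_{ij}\le c,\ G_{ij}>c'\}
\]
is not polar. Fix one test payoff for each pair of rationals $\beta<\beta'$. By (b), (F1) and Lemma \ref{lem:path}, we can choose $p=(t,x)$ with three properties:
\begin{itemize}
\item $\X^p$ visits $E$ during $(t,T)$ with positive probability;
\item \eqref{path} holds;
\item for all $s$ in a countable dense set $S\subset(t,T)$, a.s. $\ul(\X^p_s)=\uu(\X^p_s)$ for all these payoffs.
\end{itemize}
The section theorem gives a stopping time $\tau$ with $\Pb[\tau<\infty]>0$ such that $t<\tau<T$ and $\X_\tau\in E$ on $\{\tau<\infty\}$.

Let $t<a<\beta<\beta'<T$ be rational and $s\in S\cap(a,\beta)$. Apply \eqref{test} at the point $\X_s$, and use the Markov property and $\mathsf c_{ij}(a,\beta')\le\mathsf c_{ij}(s,\beta')$. We obtain
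\[
(c'-c)\,\Pb[\tau\le\beta\,|\,\F_s]\le c'\,\Pb[\mathsf c_{ij}(a,\beta')<c'\,|\,\F_s]\qquad\text{on }\{s<\tau\}.
\]
Both sides are continuous martingales in $s$. Letting $s\uparrow\tau$ along $S$,
\[
c'-c\le c'\,\Pb[\mathsf c_{ij}(a,\beta')<c'\,|\,\F_\tau]\qquad\text{on }\{a<\tau\le\beta\}.
\]
Take for $a,\beta,\beta'$ three consecutive multiples of $2^{-n}$, integrate over this event, and sum over $a$. If $a_n$ is the largest multiple of $2^{-n}$ strictly below $\tau$, we get
\[
(c'-c)\,\Pb[\tau<\infty]\le c'\,\liminf_{n\to\infty}\Pb\big[t<a_n<T-2^{1-n},\ \mathsf c_{ij}(a_n,a_n+2^{1-n})<c'\big].
\]
But on $\{\tau<\infty\}$, \eqref{short} and \eqref{path} give $\lim_n\mathsf c_{ij}(a_n,a_n+2^{1-n})\ge G_{ij}(\X_\tau)>c'$. So the right-hand side is zero, a contradiction.
\end{proof}

\begin{REM}
If $X$ is a Brownian motion and $g$ does not depend on $t$, then $\gb=\gf$. Its $(i,j)$ entry at $x$ is the infimum of the $c$ such that $x$ is regular for $\{g^*_{ij}<c\}$, which is decided by Wiener's test. Condition (c) then says that $\cl{\gf}=\cl{g_*}$ outside a set of zero capacity. This is the counterpart of Keldysh's criterion.
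\end{REM}

Condition (c) can fail for two reasons. The diffusion may touch a region of low costs without entering it, or it may meet two such regions in the wrong order. A weak thickness condition removes the first obstruction, with no ellipticity and no smoothness of the interfaces.

\begin{THM}\label{thm:dens}
Let Assumptions A and S hold. Suppose that for all $(s,y)\in Q^\circ$, $i\ne j$ and $c>(g_*)_{ij}(s,y)$, the set $\{y':g^*_{ij}(s,y')<c\}$ has positive upper Lebesgue density at $y$. Then $\gb\wedge\gf=g_*$ outside a polar set. Weak solutions are a.e. unique for every payoff if and only if
\[
\cl{\gb}\otimes\cl{\gf}\le\cl{\gf}\otimes\cl{\gb}\quad\text{outside a polar set}.
\]
This always holds if $q=2$.
\end{THM}

\begin{proof}
Fix $t$, $\omega$, $i\ne j$, a rational $c$, and an open interval $I\subset(t,T)$ with rational ends. Let
\[
U=\{x:\ g^*_{ij}(\X^{t,x}_s)<c\text{ for some }s\in I\}.
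\]
Suppose that $(g_*)_{ij}(\X^{t,x}_s)<c$ for some $s\in I$. The open set $U$ contains the preimage of $\{g^*_{ij}(s,\cdot)<c\}$ under the diffeomorphism $\varphi_{t,s}$. So $U$ has positive upper density at $x$. By the Lebesgue density theorem, almost every such $x$ belongs to $U$.

By Fubini's theorem, for typical $p$, a.s. $\inf_Ig^*(\X)=\inf_Ig_*(\X)$ for all such $I$. Shrinking $I$ to a point gives $\ell^-_s\wedge\ell^+_s=g_*(\X_s)$ for all $s\in(t,T)$. The first assertion follows from \eqref{path} and the section theorem. The others follow from Theorem \ref{thm:main} and Lemma \ref{lem:alg}.
\end{proof}

With three modes the second obstruction occurs even for the heat equation.

\begin{COR}
Let $r=d=1$, $b=0$, $\sigma=1$. Let $g$ be equal to one constant cost matrix on $\{x<\kappa(t)\}$ and to another on $\{x\ge\kappa(t)\}$.
\begin{enumerate}[(i)]
\item If $\kappa$ is $\frac12$-H\"older, the weak solution is unique and continuous for every payoff.
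\item For every $\theta<\frac12$ there is a $\theta$-H\"older function $\kappa$ such that, with the matrices $A^\pm$ of Example \ref{ex}, a.e. uniqueness fails for some payoff.
\end{enumerate}
\end{COR}

\begin{proof}
(i) From a point of the curve, the probability of being strictly on a given side at a later time is bounded below. By the zero-one law both sides are visited immediately. So $\gf=g_*$, and Theorem \ref{thm:every} applies.

(ii) By \cite[Theorem 1.2]{ABPR} there is a $\theta$-H\"older $\kappa$ such that $B-\kappa$ has an isolated zero in $(0,\infty)$ with positive probability. By scaling we may assume that it lies in $(t,T)$ for some $t>0$. The same is then true of $X^{t,x}-\kappa$ for a set of $x$ of positive measure. An isolated zero is the first zero $\tau$ after some rational time, and $\ell^\pm_\tau\in\{A^-,A^+\}$ there. By \eqref{path}, $G(\X_\tau)$ is one of the four products $\cl{A^\pm}\otimes\cl{A^\pm}$. Each of them has its $(1,3)$ or its $(3,1)$ entry equal to $3$, while both entries of $\cl{g_*(\X_\tau)}=\cl{A^-\wedge A^+}$ equal $2$. So condition (c) of Theorem \ref{thm:main} fails.
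\end{proof}

\section{Piecewise continuous costs}\label{sec5}

In this section we compute the criterion of Theorem \ref{thm:main}. Assumptions A and S are in force, together with the following one.

\begin{assP}
The function $g$ is continuous on $Q^\circ\setminus\Sigma$, where $\Sigma=\Sigma'\cup\Sigma''$ is relatively closed in $Q^\circ$. The set $\Sigma''$ is covered by countably many smooth submanifolds of codimension two. Each point of $\Sigma'$ has a neighbourhood $U$, carrying a smooth function $\rho$ with nonvanishing space-time gradient and continuous matrices $g^\pm$, such that
\[
\Sigma\cap U=\Sigma'\cap U=\{\rho=0\},\qquad g=g^\pm\text{ on }\{\pm\rho>0\},\qquad g(p)\in\{g^-(p),g^+(p)\}\text{ on }\{\rho=0\}.
\]
\end{assP}

On $\Sigma'$ we have $g_*=g^-\wedge g^+$. Let $\mu$ be the surface measure on $\Sigma'$. Put $\eta=(W_k\rho)_k=\sigma^{\mathtt T}D_x\rho$ and $\zeta=(W_lW_k\rho)_{k,l}$, and define
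\[
\Gamma=\{p\in\Sigma':\eta=0,\ \G\rho\ne0\},\qquad\Lambda=\{p\in\Sigma':\eta=0,\ \zeta=0\}.
\]
These sets do not depend on the choice of $\rho$. We call $\Gamma$ the \emph{one-way part} of the interface. At its points we choose the sign of $\rho$ so that $\G\rho>0$. Thus $g^-$ is the upstream cost and $g^+$ the downstream cost. No regularity of $\Gamma$ is assumed; it may be a Cantor set of positive measure.

\begin{LEM}\label{lem:polar}
\begin{enumerate}[(i)]
\item Smooth submanifolds of $Q^\circ$ of codimension two are polar.
\item For every $p$, a.s., at every time $s\ge t$ with $\X^p_s\in\Lambda$ the function $\rho(\X^p)$ is differentiable (from the right if $s=t$), with derivative $\G\rho(\X^p_s)$.
\item A Borel set $E\subset\Lambda$ is polar if and only if $\mu(E\cap\Gamma)=0$.
\end{enumerate}
\end{LEM}

\begin{proof}
A visit to a point takes place within a time interval with rational ends during which the path stays near that point. By the Markov property and (F1), all the assertions are therefore local. So we may multiply $b$, $\sigma$ and the functions defining the manifolds by a cut-off, and assume that they have compact support.

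Fix $t$. Let $\mathbf m$ be the finite measure $dx\otimes\Pb$, with $x$ in a ball containing these supports. This ball is invariant under the flow. By Liouville's formula, the Jacobian of $\varphi_{t,s}^{-1}$ is the exponential of an It\^o process with bounded coefficients. Its expectation thus lies between two positive constants. Hence, for Borel sets $F$ in the product of $(t,T)$ and the ball,
\begin{equation}\label{occ}
C^{-1}\,\mathrm{vol}(F)\le\iint_t^T\one_F(\X^{t,x}_s)\,ds\,d\mathbf m\le C\,\mathrm{vol}(F).
\end{equation}

(i) Let $N$ be a compact piece of $\{\varrho=0\}$, where $\varrho=(\varrho_1,\varrho_2)$ has rank two on the closure of a bounded neighbourhood $U$ of $N$. The set $N_\eps=U\cap\{|\varrho|<\eps\}$ has volume $O(\eps^2)$. For $p'=(s,y)\in N$ and $\lambda>0$, It\^o's formula shows that $\eps^{-1}\varrho(\X^{p'}_{s+\eps^2\lambda})$ converges in law to $JB_\lambda$, where $J$ is the $2\times d$ matrix $(W_k\varrho_l(p'))$. By Fatou's lemma,
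\[
\liminf_{\eps\to0}\ \eps^{-2}\,\E\int_s^T\one_{N_\eps}(\X^{p'}_\lambda)\,d\lambda\ge\int_0^\infty\Pb[|JB_\lambda|<1]\,d\lambda=\infty,
\]
because the last integrand is at least $c/\lambda$ for $\lambda\ge1$, whatever the rank of $J$. If $N$ were visited on a set of positive $\mathbf m$-measure, the strong Markov property at the first visit and Fatou's lemma would contradict \eqref{occ}.

(ii) Fix $\theta<\frac12$. A continuous martingale $M$ with bounded quadratic variation $[M]$ is a time-changed Brownian motion. Hence $|M_{s'}-M_s|\le H\,|[M]_{s'}-[M]_s|^\theta$ for all $s,s'$. Here and below $H\ge1$ denotes a random variable, changing from line to line, whose moments are bounded uniformly in the starting point.

Let $\delta=|s'-s|$ and suppose that $|\eta(\X_s)|+|\zeta(\X_s)|\le\delta$. Apply the above estimate in turn to the martingale parts of $\zeta(\X)$, $\eta(\X)$ and $\rho(\X)$. The last two have integrands $\zeta(\X)$ and $\eta(\X)$. Between $s$ and $s'$ we get $|\zeta(\X)|\le H\delta^\theta$, then $|\eta(\X)|\le H\delta^{\theta+2\theta^2}$. So the martingale part of $\rho(\X)$ moves by at most $H\delta^{\theta+2\theta^2+4\theta^3}$. Also $\G\rho(\X)$ moves by at most $H\delta^\theta$. For $\theta$ close to $\frac12$, this gives
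\begin{equation}\label{diff}
\big|\rho(\X_{s'})-\rho(\X_s)-(s'-s)\,\G\rho(\X_s)\big|\le H|s'-s|^{4/3}\quad\text{whenever }|\eta(\X_s)|+|\zeta(\X_s)|\le|s'-s| .
\end{equation}
This holds simultaneously for all such $s,s'$, and proves (ii).

(iii) Use local coordinates $(\rho,y)$, $y\in\R^r$. For a Borel subset $F$ of $\{\rho=0\}$ put
\[
F_\eps=\{(\rho,y):|\rho|\le\eps,\ (0,y)\in F\},\qquad L_\eps(F)=\frac1\eps\int_t^T\one_{F_\eps}(\X_s)\,ds .
\]
By \eqref{occ}, $\int L_\eps(F)\,d\mathbf m\le C\mu(F)$. Suppose that $F$ is relatively open and that $\X_s\in F\cap\Lambda$ for some $s\in(t,T)$. By (ii), $\liminf_\eps L_\eps(F)\ge2/|\G\rho(\X_s)|$, with $2/0=\infty$. Fatou's lemma shows first that $\Lambda\setminus\Gamma$ is polar. It also shows that the paths visiting $F\cap\Lambda$ have $\mathbf m$-measure at most $C\mu(F)$. By outer regularity, $\mu$-null subsets of $\Lambda$ are polar. This proves the ``if'' part.

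Conversely, let $\mu(E\cap\Gamma)>0$. Choose a compact $F\subset E\cap\Gamma$ with $\mu(F)>0$, and take $t=0$. By \eqref{occ}, $\int L_\eps(F)\,d\mathbf m$ is bounded away from $0$. For small $\eps$ we have $|\eta|+|\zeta|\le C\eps$ and $|\G\rho|\ge c>0$ on $F_\eps$. If $\X_s,\X_{s'}\in F_\eps$ and $\delta=|s'-s|\ge C\eps$, then \eqref{diff} gives
\[
c\,\delta\le2\eps+H\delta^{4/3}.
\]
So within a time interval of length $(c/2H)^3$, any two visits to $F_\eps$ are at most $\max(C,4/c)\,\eps$ apart. Hence $L_\eps(F)\le C'H^3$, and the family $L_\eps(F)$ is bounded in $L^2(\mathbf m)$. If $F$ were polar, then by compactness $L_\eps(F)$ would vanish for small $\eps$, $\mathbf m$-a.e. Its integral would then tend to $0$, a contradiction.
\end{proof}

\begin{THM}\label{thm:piece}
Let Assumptions A, S and P hold.
\begin{enumerate}[(i)]
\item Weak solutions of \eqref{hjb} are a.e. unique for every payoff if and only if
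\begin{equation}\label{order}
\cl{g^-}\otimes\cl{g^+}\le\cl{g^+}\otimes\cl{g^-}\qquad\mu\text{-a.e. on }\Gamma .
\end{equation}
\item Whether or not \eqref{order} holds, $V=\ul$ a.e. for every linear payoff.
\end{enumerate}
\end{THM}

\begin{proof}
We compute $G$ on $Q^\circ$ outside a polar set.

Off $\Sigma$ we have $\gf=g_*$. The same is true at points of $\Sigma'$ with $\eta\ne0$. Indeed, there $\rho(\X_s)/\sqrt{s-t}$ converges in law to a nondegenerate Gaussian variable, so by the zero-one law both sides are visited immediately. Since $\gb\ge g_*$, Lemma \ref{lem:alg} gives $G=\cl{g_*}$ at all these points.

At a point of $\Sigma'$ with $\eta=0$ and $W_l\eta_k\ne0$, the gradients of $\rho$ and $\eta_k$ are independent, because $W_l\rho=0$. So $\Sigma'\cap\{\eta=0,\ \zeta\ne0\}$ is covered by countably many manifolds of codimension two. It is $\mu$-null and polar. By Lemma \ref{lem:polar}, $\Sigma''$ and $\Lambda\setminus\Gamma$ are also contained in a polar set.

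There remains $\Gamma\cap\Lambda$. At its points, Lemma \ref{lem:polar}(ii) gives $\gf=g^+$. The proof of that assertion applies equally to $\widehat\X$, and $\widehat\G\rho=-\G\rho$ on $\Lambda$. So $\gb=g^-$ and
\[
G=\cl{g^-}\otimes\cl{g^+}\qquad\text{on }\Gamma\cap\Lambda .
\]
Assertion (i) now follows from Theorem \ref{thm:main}, Lemma \ref{lem:alg} and Lemma \ref{lem:polar}(iii).

The same computation shows that $G\le\cl g$ outside a polar set. By \eqref{jumpG}, for typical $p\in Q^\circ\setminus\Sigma$ the majorant $\ul$ satisfies \eqref{star} with $g$ in place of $g_*$. Proposition \ref{prop:ver} gives $V\le\ul$ a.e., and \eqref{sand} gives the reverse inequality.
\end{proof}

Suppose now that $b$ and $\sigma$ do not depend on $t$, and write $\G=\partial_t+W_0+\frac12\sum_kW_k^2$. Let $\mathfrak l(x)$ be the span at $x$ of $W_1,\dots,W_d$ and their iterated Lie brackets. We call the costs \emph{stationary} if they satisfy Assumptions A and P with $g$, $\Sigma'$, $\Sigma''$ and $\rho$ independent of $t$.

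\begin{COR}\label{cor:hor}
Let $b$ and $\sigma$ be independent of $t$ and satisfy Assumption S.
\begin{enumerate}[(i)]
\item If $W_0(x)\in\mathfrak l(x)$ for all $x$, then weak solutions are a.e. unique for all stationary costs and all payoffs.
\item If $q\ge3$, $\dim\mathfrak l$ is constant near some $x_0$, and $W_0(x_0)\notin\mathfrak l(x_0)$, then a.e. uniqueness fails for some stationary costs and some payoff.
\end{enumerate}
\end{COR}

\begin{proof}
(i) We follow Derridj's argument \cite{De}. If a smooth function vanishes on a subset of $\Sigma'$, its tangential derivatives vanish $\mu$-a.e. on that subset. So if two smooth vector fields satisfy $W\rho=W'\rho=0$ a.e. on $\Gamma$, then $WW'\rho=0$ and $[W,W']\rho=0$ a.e. on $\Gamma$. By induction, at a.e. point of $\Gamma$ the space $\mathfrak l$ annihilates $\rho$ and $W_k^2\rho=0$. Hence $\G\rho=0$ a.e. on $\Gamma$, which means that $\mu(\Gamma)=0$.

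(ii) By Frobenius' theorem there is a smooth $\rho$ near $x_0$ with $\rho(x_0)=0$, $W_k\rho\equiv0$ for $k\ge1$, and $W_0\rho>0$. Take a smooth bounded domain which coincides with $\{\rho<0\}$ near $x_0$. Let $g=A^-$ inside and $g=A^+$ elsewhere, all costs involving further modes being $3$. Then \eqref{order} fails in the entry $(1,3)$ on an open part of the interface.
\end{proof}

For instance, (ii) applies to the Kolmogorov diffusion $dX^1=dB$, $dX^2=X^1ds$, although it is hypoelliptic.

We finish with the vanishing viscosity method. Let $B'$ be an $r$-dimensional Brownian motion independent of $B$. Let $V_\eps$ be the optimal payoff, with the same $g$, $\psi$ and $h$, for
\[
dX^\eps_s=b(s,X^\eps_s)\,ds+\sigma(s,X^\eps_s)\,dB_s+\eps\,dB'_s .
\]
However small $\eps$ is, $X^\eps$ crosses a fixed interface back and forth. This lets the controller use $g^-$ and $g^+$ in any order.

\begin{THM}\label{thm:visc}
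Let Assumptions A, S and P hold, and suppose that $D_x\rho\ne0$ on $\Gamma$, as is the case for interfaces fixed in space. Then for every linear payoff
\[
\lim_{\eps\to0}V_\eps=\uu\qquad\text{a.e. on }Q .
\]
Consequently, $V_\eps\to V$ a.e. for every linear payoff if and only if \eqref{order} holds.
\end{THM}

\begin{proof}
The last assertion follows from the first and from Theorems \ref{thm:main} and \ref{thm:piece}. We realize all the processes with $(B,B')$. If $p_\eps\to p$, then $\sup_s|X^{\eps,p_\eps}_s-X^p_s|\to0$ in every $L^k$, and a.s. along a subsequence. All the optimal payoffs below obey a polynomial bound which is uniform in $\eps\le1$. This justifies the uses of Fatou's lemma.

\step{1}{The upper bound.}
$V_\eps$ is at most the optimal payoff for $X^\eps$ with the continuous data $(g_n,h^n)$. By \eqref{opt}, the number of switches of the optimal strategy for the latter problem is bounded in $L^2$ uniformly in $\eps$. Using this strategy with $X$ in place of $X^\eps$ thus changes its expected reward by $o(1)$. The result is at most $\uu_n$, by Theorem \ref{thm:hm} applied with the coefficient $(\sigma,0)$. Letting $n\to\infty$, we get $\limsup_\eps V_\eps\le\uu$.

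\step{2}{The lower limit is a majorant.}
Let $\ul_\eps\le V_\eps$ be the smallest weak solution for $X^\eps$, and let $w(p)$ be the lower limit of $\ul_\eps(p')$ as $\eps\to0$ and $p'\to p$. It suffices to prove that $w\ge\uu$ a.e.

The function $w$ is lower semicontinuous, and $\ul_\eps\in\D(g^*)$ implies $w\in\D(g^*)$. By Lemma \ref{lem:maj}, for every stopping time $\tau\in[t_\eps,T]$,
\begin{equation}\label{super}
\ul^i_\eps(p_\eps)\ge\E\Big[\ul^i_\eps(\X^{\eps,p_\eps}_\tau)+\int_{t_\eps}^\tau\psi_i(\X^{\eps,p_\eps}_s)\,ds\Big].
\end{equation}
Let $u_0^i(p)=\E[h_i(X^p_T)+\int_t^T\psi_i(\X^p_s)\,ds]$, a continuous function. Take $\tau$ deterministic in \eqref{super} and pass to the limit along a sequence which realizes $w^i(p)$. We find that $w^i-u^i_0$ is nonnegative, vanishes at $t=T$, and is supermedian for $\X$. Being lower semicontinuous, it is excessive. So it is a c\`adl\`ag supermartingale along $\X^p$ \cite[Chapter II, Theorem 2.12]{BG}. By the Doob--Meyer decomposition and martingale representation, $w$ is a majorant.

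\step{3}{Crossing the one-way part.}
Let $p\in Q^\circ\setminus\Sigma$, and let $\theta$ be the first entrance time of $\X^p$ into $\Sigma$, or $T$ if there is none. Define $\widetilde w^i=\max_j(w^j-\cl{g_*}_{ij})$ on $\Gamma\cap\Lambda$, and $\widetilde w^i=w^i$ elsewhere. We claim that
\begin{equation}\label{cross}
w^i(p)\ge\E\Big[\widetilde w^i(\X_\theta)+\int_t^\theta\psi_i(\X_s)\,ds\Big].
\end{equation}
Take a sequence $(\eps,p_\eps)$ which realizes $w^i(p)$ and along which the paths converge a.s. Let $\theta_\eps$ be the corresponding entrance time for $\X^{\eps,p_\eps}$. For $\delta>0$ apply \eqref{super} with $\tau_\eps=\theta_\eps\wedge(\theta+\delta)$. Since $\Sigma$ is relatively closed, the limit points of $\tau_\eps$ lie in $[\theta,\theta+\delta]$.

If $\X_\theta\in\Gamma\cap\Lambda$, then $\rho(\X)$ changes sign at $\theta$ by Lemma \ref{lem:polar}(ii). So eventually $\tau_\eps=\theta_\eps$, and $\theta_\eps\to\theta$. Near $\X_\theta$ we have $D_x\rho\ne0$, so the noise of $X^\eps$ is transversal to $\Sigma'$. As in the proof of Theorem \ref{thm:piece}, the matrix $\gf$ of $X^\eps$ equals $g_*$ there. By Lemma \ref{lem:maj}, $\ul_\eps\in\D(g_*)$ at $\X^\eps_{\theta_\eps}$. Since $g_*$ is continuous along $\Sigma'$, we get $\liminf\ul^i_\eps(\X^\eps_{\tau_\eps})\ge\widetilde w^i(\X_\theta)$.

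If $\X_\theta\notin\Gamma\cap\Lambda$, this lower limit is at least the infimum of $w^i(\X_s)$ over $s\in[\theta,(\theta+\delta)\wedge T]$. That infimum increases to $w^i(\X_\theta)$ as $\delta\downarrow0$. Fatou's lemma now gives \eqref{cross}.

\step{4}{Conclusion.}
We check \eqref{star} for $Y=w(\X^p)$ and typical $p\in Q^\circ\setminus\Sigma$. By Lemma \ref{lem:maj}, it holds at all times at which $\gf(\X_s)=g_*(\X_s)$. By the proof of Theorem \ref{thm:piece}, the only other times are visits to $\Gamma\cap\Lambda$. By Lemma \ref{lem:polar}(ii), each of these is the first entrance time $\theta>a$ into $\Sigma$ after some rational time $a$.

For rational $s\ge a$, \eqref{cross} and the Markov property give
\[
Y^i_s+\int_t^s\psi_i(\X_\lambda)\,d\lambda\ge\E\Big[\widetilde w^i(\X_\theta)+\int_t^\theta\psi_i(\X_\lambda)\,d\lambda\,\Big|\,\F_s\Big]\qquad\text{on }\{s<\theta\}.
\]
The right-hand side is a continuous martingale whose terminal value is $\F_\theta$-measurable. Letting $s\uparrow\theta$ yields $Y^i_{\theta-}\ge\widetilde w^i(\X_\theta)$ on $\{\theta>a\}$, which is \eqref{star} at these times. Proposition \ref{prop:ver} gives $\uu\le w$ a.e.
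\end{proof}

\begin{REM}
In Example \ref{ex} the optimal payoff in mode $1$ is zero. By Theorem \ref{thm:visc} and Proposition \ref{prop:ext}, its vanishing viscosity limit is at least $(1-3t+3x)^+$ for a.e. $(t,x)$ with $x<0$.
\end{REM}

\end{document}
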